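# Correlated Equilibria with Approximate Conditional Independence Across All Small Separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum entropy correlated equilibrium of a graphical game obeys conditional independence statements that can be read off the graph. The equilibria that we know how to find efficiently on general graphs carry no such guarantee. We give a randomized algorithm that converts any explicitly listed correlated equilibrium into a sampler for another one with exactly the same payoffs. With probability $1-\delta$, every separator of at most $k$ players then leaves conditional mutual information at most $\delta$ between its two sides, however large they are. With $m$ actions per player, the time is $(km)^{O(k)}$ times a polynomial in the input size and $1/\delta$. If degrees and action sets are bounded, it is polynomial for $k=O(\log n)$. No assumption on tree-width or mixing is needed. The method also gives an uncoupled learning rule, using public coins, with a corresponding guarantee at a random time.

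## 1 Introduction

An equilibrium of a game with many players is useful only if it can be found and reasoned about. Graphical games [Kearns et al., 2001] keep the description of such a game small by letting each payoff depend on few players. One would like the equilibria to inherit this structure.

For correlated equilibria [Aumann, 1974], efficiency and structure have been obtained separately. An equilibrium of any graphical game can be computed in polynomial time [Papadimitriou and Roughgarden, 2008] and approximated by simple learning rules [Hart and Mas-Colell, 2000]. These equilibria draw one random index and let everybody act on it, so even unrelated players become correlated. On the other hand, every correlated equilibrium has a payoff-equivalent one that is a Markov network [Kakade et al., 2003]. There, two groups play independently once the actions of a set separating them are fixed. That equilibrium is defined by maximizing entropy, which does not give an efficient algorithm on general graphs.

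Ortiz, Schapire and Kakade [2006] asked whether learning can lead to correlated equilibria that are both compactly representable and structured. They identify conditional independence as an advantage of the maximum entropy equilibrium over the efficiently computable ones. Each step of their algorithms, however, requires inference in a Markov network.

We show that this advantage can be had efficiently on every graph, for all small separators at once and up to any inverse-polynomial error. First, any explicitly listed equilibrium can be converted into one with this property, without changing any payoff or incentive. Second, we can therefore compute a sampler for an *exact* correlated equilibrium with this property in any graphical game. The time is polynomial for separators of constant size, and for separators of logarithmic size if degrees and action sets are bounded. Third, the conversion never looks at payoffs. Combined with regret minimization, it gives an uncoupled learning rule for players who observe past actions and share public coins.

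The difficulty lies in separators with two large sides. Making the sides conditionally independent takes two independent samples, one for each side. Repairing separators one after another thus at least doubles the cost each time, and a repair can spoil earlier ones. A fixed pool of samples avoids the doubling, but its members soon have common ancestors.

We cut the graph into parts that no small separator can split evenly. Within each part, a repair then changes only a few actions. After a burn-in, the rates of these small changes are nearly constant in time. The nonlinear evolution of the pool becomes approximately linear, and errors add instead of multiplying.

The result has limits. The independence is approximate, we prove nothing about large separators, and the polynomials have high degree. The equilibrium is represented by a sampler and need not be close to a Markov network. We show that requiring such closeness makes the conversion NP-hard. We also show that requiring the usual representation, a mixture of product distributions, makes finding any such equilibrium PPAD-hard.

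## 2 Preliminaries

There are $n\ge2$ players, forming a set $V$, each with an action set $\mathcal A$ of size $m\ge2$. Player $i$ has payoff function $M_i:\mathcal A^V\to\mathbb R$. A distribution $P$ on $\mathcal A^V$ is an *$\epsilon$-correlated equilibrium ($\epsilon$-CE)* if, for all players $i$ and actions $a,a'$,
$$\sum_{x:\,x_i=a}P(x)\big(M_i(a',x_{-i})-M_i(x)\big)\le\epsilon .$$
A *CE* is a $0$-CE. We write $x_U$ for the restriction of $x$ to $U\subseteq V$, and $P_U$ for the marginal.

In a *graphical game* with graph $G$, the payoff $M_i$ depends only on the *neighborhood* of $i$, which consists of $i$ and the players adjacent to it. The *interaction graph* $\Gamma$ joins two players if they lie in a common neighborhood. In a *polymatrix game*, $M_i$ is a sum of terms on the edges of $G$ at $i$, and we take $\Gamma=G$.

Two distributions are *equivalent* if they have the same marginal on every clique of $\Gamma$. In both kinds of game, equivalent distributions give the same expected payoffs and the same values to the sums above.

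A *separation* is a partition $(A,S,B)$ of $V$, with parts allowed to be empty, such that no edge of $\Gamma$ joins $A$ to $B$. Its *order* is $|S|$. We write $\partial U$ for the set of vertices outside $U$ that have a neighbor in $U$.

**Definition.** Let $I_k(P)$ be the largest conditional mutual information $I_P(x_A;x_B\mid x_S)$ over all separations of order at most $k$. We call $P$ *$(k,\delta)$-Markov* if $I_k(P)\le\delta$.

By the chain rule, the bound persists when players of $A\cup B$ are moved into the conditioning set. If $\Gamma$ has maximum degree at most $k$, the definition therefore includes the local and pairwise Markov properties, up to $\delta$. A *local Markov network* is a distribution that is a product of nonnegative functions, one for each neighborhood of a graphical game. It is $(n,0)$-Markov.

Entropy $H$ is in nats, and $\|\cdot\|$ is total variation distance. Put $c=n\ln m+2$. Two distributions on at most $m^n$ points at distance $\theta$ differ in entropy by at most $\theta n\ln m+h(\theta)$, where $h(\theta)\le2\sqrt\theta$ is the binary entropy. Hence
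$$|H(P)-H(P')|\le c\sqrt{\|P-P'\|}. \tag{1}$$
A conditional mutual information is a signed sum of four entropies, so it changes by at most four times this amount.

## 3 Related Work

Kakade et al. [2003] prove that every CE of a graphical game has the same neighborhood marginals as some local Markov network. Their algorithm for finding a structured CE, and that of Papadimitriou and Roughgarden [2008], require trees or bounded tree-width. So does the efficient implementation of the gradient steps of Ortiz et al. [2006]. On general graphs, the known polynomial-time algorithms return a mixture of product distributions or a short list of joint actions [Papadimitriou and Roughgarden, 2008, Jiang and Leyton-Brown, 2015]. Fitting a Markov network to given marginals is NP-hard [Bresler et al., 2014, Montanari, 2015], though it is tractable within rapidly mixing families [Domke, 2015].

Liu et al. [2024] observe that a slowly mixing Markov chain is nearly stationary at a random time, because its total entropy production is bounded. We use this idea twice. It is suited to resampling a few players at a time, and does not by itself overcome the doubling described above.

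Exchanging parts of two samples across a separator is a standard move for contingency tables [Diaconis and Sturmfels, 1998, Dobra, 2003] and spin glasses [Houdayer, 2001]. In an infinite pool it defines a quadratic dynamical system. Such systems increase entropy [Rabinovich et al., 1992], but simulating them is PSPACE-complete in general [Arora et al., 1994]. Rates are known when the limit is a product measure [Rabani et al., 1998] or a high-temperature spin system [Caputo and Sinclair, 2023]. Our main step is a form of propagation of chaos [Kac, 1956] that holds for polynomially long times without such assumptions.

The graph decompositions and the separator count that we use come from parameterized algorithms. We state them where they are needed.

## 4 Results

Throughout, $k\ge1$ is an integer and $\delta\in(0,1)$.

**Theorem 1.** *(Conversion) There is a randomized algorithm that takes $\Gamma$, $k$, $\delta$ and a distribution $P_0$, given as a list of joint actions with rational probabilities, and outputs a sampler for a distribution $P$ such that*

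- *$P$ is always equivalent to $P_0$, and*
- *$P$ is $(k,\delta)$-Markov with probability at least $1-\delta$.*

*The algorithm and the sampler run in expected time $(km)^{O(k)}$ times a polynomial in the input size and $1/\delta$. If $\Gamma$ has maximum degree $d\ge1$, the factor $(km)^{O(k)}$ can be replaced by $m^{O(dk)}$.*

Jiang and Leyton-Brown [2015] compute in polynomial time an exact CE of polynomial support for any graphical or polymatrix game with rational payoffs. Taking it as $P_0$ gives the following.

**Corollary 1.** *(CE Computation) For every such game one can compute, within the same time bounds, a sampler for an exact CE that is $(k,\delta)$-Markov with probability at least $1-\delta$. The time is polynomial for fixed $k$. It is polynomial for $k=O(\log n)$ if $m$ and the degree are bounded.*

A learning rule is *uncoupled* if no player uses another player's payoffs.

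**Theorem 2.** *(CE Learning) Let $\epsilon>0$, and consider graphical or polymatrix games with payoffs in $[0,1]$. There are numbers $N,T,\tau$, polynomial in $n,m^k,1/\epsilon,1/\delta$, and an uncoupled rule that uses $\Gamma$, the record of past actions and public coins, with the following property.*

*After a first phase of $N$ rounds, play proceeds in epochs $0,1,\dots$ of $N$ rounds each. Choose $0\le t<T$ and $0\le s<\tau$ independently and uniformly. With probability at least $1-\delta$ over $t$, $s$ and the history before epoch $t$, the conditional distribution of the joint action in each round of epoch $t+s$ is a $(k,\delta)$-Markov $\epsilon$-CE.*

Two simple hardness results explain the form of these statements. The first says that the customary representation cannot deliver even the independence of disconnected groups.

**Proposition 1.** *(Mixtures) There are constants $\epsilon,\delta>0$ for which the following holds, unless all of PPAD can be solved in polynomial time. No polynomial-time algorithm finds, in every two-action graphical game of degree at most three with payoffs in $[0,1]$, a $(0,\delta)$-Markov $\epsilon$-CE written as an explicit mixture of product distributions.*

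**Proposition 2.** *(Markov Networks) Unless NP = RP, no randomized polynomial-time algorithm can, given a graphical game and an explicitly listed CE, output with probability at least $1/2$ an efficient sampler for an equivalent distribution within distance $1/10$ of a local Markov network. This holds for two actions and bounded degree.*

Both are proved in Appendix 7.5.

## 5 Computing Approximately Markov Correlated Equilibria

### 5.1 Graph Setup

A *tree decomposition* of $\Gamma$ is a tree whose nodes, called *bags*, are subsets of $V$. Every edge lies in a bag, and the bags containing a given vertex form a nonempty subtree. Every clique then lies in a bag. We call it a *$(q,k)$-decomposition* if

- it has at most $n$ bags,
- adjacent bags share at most $q$ players, and
- every bag $b$ and every separation $(A,S,B)$ of order at most $k$ satisfy $|A\cap b|\le q$ or $|B\cap b|\le q$.

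Bags may be arbitrarily large.

**Fact 1** [Cygan et al., 2021, Theorem 1.2]. *Every graph has a $(k,k)$-decomposition, and one can be found in time $2^{O(k\log k)}n^{O(1)}$.*

The bound on the number of bags is obtained by merging any bag into an adjacent bag that contains it.

**Fact 2** [Anand et al., 2026, Theorem 1.3; see also Kumabe, 2026]. *For a connected graph and $\kappa\ge1$, one can find in time $2^{O(\kappa)}n^{O(1)}$ a tree decomposition with at most $n$ bags, in which adjacent bags share at most $2\kappa$ vertices. For each bag, every cut of at most $\kappa$ edges has a side containing at most $3\kappa$ vertices of the bag.*

If the maximum degree is $d$, at most $dk$ edges leave the side $A$ of a separation of order at most $k$. Applying Fact 2 with $\kappa=dk$ to each component, and joining the trees, gives a $(3dk,k)$-decomposition in time $2^{O(dk)}n^{O(1)}$.

From now on a rooted $(q,k)$-decomposition is fixed.

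Next we choose the groups of players that will exchange actions between two joint actions. Let $E\subseteq V$ be the set on which the two agree. A *piece for $E$* is either the empty set or a component $U$ of $\Gamma-(C\cup\partial C)$, where $C$ is a nonempty connected set with $\partial C\subseteq E$ and $|\partial C|\le k$. Note that $\partial U\subseteq\partial C$.

**Lemma 1.** *Given $E$, one can compute in polynomial time pieces $U_1(E),\dots,U_n(E)$ with the following property. For every separation $(A,S,B)$ of order at most $k$ with $S\subseteq E$, one of $A\setminus E$ and $B\setminus E$ is the symmetric difference of some of the sets $U_j(E)\setminus E$.*

For joint actions $x,y$ with agreement set $E$, let $g_j(x,y)$ be the pair obtained by swapping their coordinates in $U_j(E)$. This leaves $E$ unchanged. So $g_j$ is an involution, and it commutes with the *flip* $(x,y)\mapsto(y,x)$.

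The map $g_j$ also preserves the unordered pair of restrictions to each clique. Indeed, a clique that meets $U=U_j(E)$ lies in $U\cup\partial U$, and $x,y$ agree on $\partial U$.

### 5.2 Algorithm

A *table* is a list of $N$ joint actions, called *rows*, where $N$ is even. We start from an arbitrary table $Z_0$. Epoch $t$ has two steps.

1. **Reassemble.** Cut each row of $Z_t$ into its restrictions to the bags. List the $N$ root parts in uniformly random order, to start $N$ new rows. Visit the other bags outward from the root. At each bag, assign its $N$ parts to the new rows by a uniformly random bijection, subject to agreement on the players shared with the parent bag. Call the result $Y_t$.
2. **Exchange.** For each pair of rows $2i-1,2i$ of $Y_t$ independently, choose $j\in\{1,\dots,n\}$ uniformly and apply $g_j$ with probability $1/2$. Call the result $Z_{t+1}$.

The bijections exist because the parts for adjacent bags show the same multiset of actions on their shared players. Both steps preserve the empirical distribution on every clique. An epoch takes expected time polynomial in $n$, $m$ and $N$.

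### 5.3 Convergence

Let $P_{t,s}$ be the distribution of a row of $Y_{t+s}$ given $Z_t$. It is the same for all rows, since reassembly orders them at random. It is always equivalent to the empirical distribution of $Z_0$. To sample from it, store $Z_t$ and run the algorithm from there with fresh coins.

**Theorem 3.** *There are integers $N_0,T_0,\tau$, polynomial in $n,m^{k+q},1/\delta$, such that the following holds for every even $N\ge N_0$ and every $Z_0$. Let $T=T_0N$, and choose $0\le t<T$ and $0\le s<\tau$ independently and uniformly. Then $P_{t,s}$ is $(k,\delta)$-Markov with probability at least $1-\delta$ over $t$, $s$ and $Z_t$.*

The proof compares the two steps with their versions for infinite tables.

Reassembly corresponds to the map $P\mapsto\bar P$, defined as follows. Draw one bag $b$ from $P_b$. Moving outward in the tree, draw each further bag from its marginal, conditioned on the players it shares with the preceding bag. This is the usual junction tree distribution. It does not depend on the starting bag and has the same bag marginals as $P$. By the chain rule, $H(\bar P)\ge H(P)$.

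Exchange corresponds to the map $P\mapsto QP$. Draw $x,y$ independently from $P$, apply the exchange step to this pair, and keep the first row.

For a separation $\sigma=(A,S,B)$, let $P^\sigma=P_{A\cup S}P_{B\cup S}/P_S$, with $0/0=0$. Under $P^\sigma$ the two sides are independent given $S$. The single map $Q$ responds to a violation at any small separator.

**Lemma 2.** *For every $P$ and every separation $\sigma$ of order at most $k$,*
$$H(QP)\ge H(P)+\frac{\|P-P^\sigma\|^4}{4n^2m^{2k}} .$$

On each bag, the quadratic map $P\mapsto Q\bar P$ acts like a Markov kernel with few possible moves.

**Lemma 3.** *Let $w\ge1$ be an integer and $J=2n^2m^{4(k+q)}$. For each bag $b$ and distribution $P$ there is a Markov kernel $K_b^P$ on $\mathcal A^b$, determined by the bag marginals of $P$, such that for all $z\in\mathcal A^b$ and all $P'$:*

*(a) $\|P_bK_b^P-(Q\bar P)_b\|\le2nm^q/w$;*

*(b) $\|K_b^P(z,\cdot)-K_b^{P'}(z,\cdot)\|\le2nw\|P-P'\|$;*

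*(c) $K_b^P(z,\cdot)$ is supported on a set of at most $J$ points that does not depend on $P$.*

Parts (b) and (c) imply that the kernels of the actual table barely change near a random time. With the kernels frozen, rows that start independent stay nearly independent. Lemma 2 then applies, and entropy cannot increase for long. The details are in Appendices 7.1–7.4.

Theorem 1 follows by rounding. Choose a rational $\beta\in(0,1)$, with $1/\beta$ polynomially bounded, such that $4c\sqrt\beta\le\delta/2$. Take $N$ large enough for Theorem 3 with $\delta/2$, and at least $|\operatorname{supp}P_0|/\beta$. The numbers $\lfloor NP_0(x)/(1-\beta)\rfloor$ then sum to at least $N$. Choose $Z_0$ to contain each $x$ at most that many times.

If $p_0$ is the empirical distribution of $Z_0$, we have $P_0=(1-\beta)p_0+\beta P'$ for an explicit distribution $P'$. Output a sampler for $(1-\beta)P_{t,s}+\beta P'$. This distribution is exactly equivalent to $P_0$. By (1), it is $(k,\delta)$-Markov whenever $P_{t,s}$ is $(k,\delta/2)$-Markov. Facts 1 and 2 give the two time bounds.

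## 6 A Learning Interpretation

In the first phase, each player runs an algorithm with vanishing internal regret, such as that of Blum and Mansour [2007]. For $N$ a large enough polynomial in $n,m,1/\epsilon,1/\delta$, the empirical distribution of these rounds is an $\epsilon$-CE with probability at least $1-\delta/2$. The record of this phase is the table $Z_0$.

In epoch $t$ the players play the rows of $Y_t$ in order. Each can compute $Y_t$ from the graph, the record and the public coins. Alternatively, an arbiter who knows no payoffs can compute it for them. Theorem 3, applied with $q=k$ and $\delta/2$, proves Theorem 2.

In effect, the players keep replaying what they learned in the first phase. A group that is insulated from the others by a few players may reorder its own rounds, provided those few players acted identically in the rounds concerned. Every player has the same total payoff and the same regrets in every epoch. Only correlations on which no payoff depends are changed.

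It remains open whether the public coins can be removed, and whether separators of all sizes can be handled in polynomial time.

## 7 Appendix

### 7.1 Proof of Lemma 1

**Fact 3** [Gomory and Hu, 1961, Goemans and Ramakrishnan, 1995]. *Given an oracle for a symmetric submodular function $f$, one can find in polynomial time a tree on its ground set with the following property. For each edge $uv$, the side $X_{uv}$ containing $u$ after the edge is deleted minimizes $f$ among sets that contain exactly one of $u,v$.*

Let $F=V\setminus E$, which we may assume nonempty. Take the components of $\Gamma[F]$ as the ground set, and identify a set of components with its union. Let $f(X)$ be the least order of a separation $(A,S,B)$ with $S\subseteq E$ and $A\cap F=X$. This is finite and symmetric. A maximum flow computes it, together with an optimal separation.

- *The function $f$ is submodular.*

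  Pf. From $(A,S,B)$ and $(A',S',B')$, form the separation with sides $A\cap A'$ and $B\cup B'$, and the one with sides $A\cup A'$ and $B\cap B'$. Their separators lie in $S\cup S'$, and their orders sum to $|S|+|S'|$.

- *If $f(X)\le k$, then $X$ or $F\setminus X$ is a symmetric difference of sets $X_{uv}$ with $f(X_{uv})\le k$.*

  Pf. Use the tree edges with exactly one end in $X$. Each has $f(X_{uv})\le f(X)$. The symmetric difference of their sides cuts the same tree edges as $X$, so it is $X$ or its complement.

- *If $f(X_{uv})\le k$, then $X_{uv}$ is a symmetric difference of copies of $F$ and sets $U\cap F$, where the $U$ are pieces.*

  Pf. Take an optimal separation for $X_{uv}$. Its side $A$ is a disjoint union of components $C$ of $\Gamma-S$, and each has $\partial C\subseteq S\subseteq E$. For each such $C$, the set $F\setminus C$ is the disjoint union of the sets $U\cap F$ over the components $U$ of $\Gamma-(C\cup\partial C)$.

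This produces polynomially many pieces. By Gaussian elimination over $\mathbb F_2$, keep at most $n$ of them whose intersections with $F$ have the same span. Pad the list with empty sets. ∎

### 7.2 Proof of Lemma 2

Let $\mu=P\otimes P$, let $g_j\mu$ be its image under $g_j$, and put $\theta_j=\|\mu-g_j\mu\|$.

- *We have $H(QP)-H(P)\ge(\sum_j\theta_j)^2/(4n^2)$.*

  Pf. Put $\mu_j=(\mu+g_j\mu)/2$. Since $g_j$ is a bijection, Pinsker's inequality gives
  $$H(\mu_j)=H(\mu)+\tfrac12\mathrm{KL}(\mu\,\|\,\mu_j)+\tfrac12\mathrm{KL}(g_j\mu\,\|\,\mu_j)\ge2H(P)+\theta_j^2/2 .$$
  Both marginals of $\frac1n\sum_j\mu_j$ equal $QP$. Subadditivity and concavity of entropy give $2H(QP)\ge\frac1n\sum_jH(\mu_j)$. Now apply Cauchy–Schwarz.

Let $\sigma=(A,S,B)$. Let $g$ be the map that swaps the $A$-coordinates of $x,y$ if $x_S=y_S$, and otherwise does nothing.

- *We have $\|\mu-g\mu\|\le\sum_j\theta_j$.*

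  Pf. Partition the pairs into classes by their agreement set. The maps $g$, the $g_j$ and the flip permute each class. By Lemma 1, on each class $g$ is a composition of distinct $g_j$ and possibly the flip. The flip preserves $\mu$, and permutations preserve distance. Apply the triangle inequality in each class and sum.

- *We have $\|\mu-g\mu\|\ge m^{-k}\|P-P^\sigma\|^2$.*

  Pf. For $z$ in the support of $P_S$, let $e_z=\|P(\cdot\mid z)-P^\sigma(\cdot\mid z)\|\le1$. The event $x_S=y_S=z$ has probability $P_S(z)^2$ under both $\mu$ and $g\mu$. Given this event, the first row has law $P(\cdot\mid z)$ under $\mu$ and $P^\sigma(\cdot\mid z)$ under $g\mu$. Hence
  $$\|\mu-g\mu\|\ge\sum_zP_S(z)^2e_z\ge\sum_z\big(P_S(z)e_z\big)^2\ge m^{-k}\Big(\sum_zP_S(z)e_z\Big)^2 .$$
  The last sum is $\|P-P^\sigma\|$.

The three statements together give the lemma. ∎

### 7.3 Proof of Lemma 3

We use the bound on important separators in the following form.

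**Fact 4** [Marx, 2006, Chen et al., 2009]. *Fix vertices $v,\omega$ of a graph and an integer $r$. Consider the connected sets $C\ni v$ with $\omega\notin C\cup\partial C$ and $|\partial C|\le r$. Among them there are at most $4^r$ sets such that each of the others is contained in one of these.*

Fix a bag $b$ and put $r=k+q$. Call a piece $U$ *light* if $|U\cap b|\le q$, and *heavy* otherwise. Its *patch* is $U\cap b$ if it is light, and $b\setminus U$ if it is heavy. For a heavy piece, the separation with side $U$ and separator $\partial U$ shows that
$$|b\setminus(U\cup\partial U)|\le q. \tag{2}$$
So every patch has at most $r$ players. For $C\subseteq V$, write $X(C)=\partial C\cup(C\cap b)$.

- *There is a family $\mathcal R$ of at most $n4^r$ sets $R$, each with $|X(R)|\le r$, such that every nonempty connected $C$ with $|X(C)|\le r$ lies in one of them.*

  Pf. Add a vertex $\omega$, and join it to each $v\in b$ through a new vertex $v'$. In the new graph, the boundary of $C\subseteq V$ has size $|X(C)|$. A set that neither contains nor neighbors $\omega$ lies in $V$. Apply Fact 4 to each $v\in V$.

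- *Over all $E$ and all pieces for $E$, there are at most $2n^28^r$ patches.*

  Pf. A nonempty light piece $U$ is connected and has $|X(U)|\le r$. So its patch is a subset of $X(R)$ for some $R\in\mathcal R$.

  Now let $U$ be a heavy component of $\Gamma-(C\cup\partial C)$. The set $C$ avoids $U\cup\partial U$, so (2) gives $|X(C)|\le r$. Choose $R\in\mathcal R$ containing $C$.

  Let $W$ be a component of $\Gamma-(R\cup\partial R)$. It avoids $C\cup\partial C$, so it lies inside $U$ or is disjoint from it. If $W$ has a neighbor in $U\cap\partial R$, then $W\subseteq U$. If it has no such neighbor and $W\subseteq U$, then $U=W$, because $U$ is connected. Thus either $U$ is one of at most $n$ components $W$, or $U\cap b$ is determined by $R$ and $U\cap X(R)$.

  Altogether there are at most $n4^r(2^{r+1}+n)\le2n^28^r$ patches.

We next simulate $\bar P$ from samples. To *extend* $z\in\mathcal A^b$, draw a list of $w$ independent samples from the marginal of $P$ on each other bag. Moving outward from $b$, take at each bag the first sample that agrees with the actions chosen so far. The extension *fails* if there is none.

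- *If $z\sim P_b$, the extension can be coupled with some $x\sim\bar P$ with $x_b=z$, so that it returns $x$ unless it fails. It fails with probability at most $nm^q/w$.*

  Pf. With infinite lists the procedure samples $\bar P$ exactly. Let $S$ be the set of players that a bag shares with the preceding one. More than $w$ samples are needed at this bag with probability $\sum_aP_S(a)(1-P_S(a))^w\le m^q/w$.

The kernel $K_b^P(z,\cdot)$ is the law of the following output. Extend $z$ to $x$. Independently, draw $z'\sim P_b$ and extend it to $y$. If either extension fails, return $z$. Otherwise choose $j$ uniformly and toss a fair coin. On tails return $z$. On heads let $U=U_j(E)$, where $E$ is the agreement set of $x,y$, and return $z$ with its actions on the patch of $U$ replaced by those of $y$.

For (a), replace the two extensions by independent draws $x,y$ from $\bar P$. This changes the law of the output by at most $2nm^q/w$. On tails, or if $U$ is light, the output is the restriction to $b$ of the first row after the exchange. Otherwise it is the restriction of the second row. Given $E$, $j$ and the coin, these two rows have the same law. So the output has law $(Q\bar P)_b$.

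For (b), the procedure uses $P$ only through at most $2nw$ independent samples from bag marginals.

For (c), the output differs from $z$ only on a patch. There are at most $2n^28^rm^r\le J$ possibilities. ∎

### 7.4 Proof of Theorem 3

Choose $\eta\in(0,1)$, with $1/\eta$ an integer polynomial in $n,m^k,1/\delta$, such that
$$10c\,(n^2m^{2k}c)^{1/8}\,\eta^{1/16}\le\delta^2. \tag{3}$$
Define, in this order,
$$\tau=\frac1\eta,\qquad \ell=\frac{4nm^q}\eta,\qquad L=2n\ell,\qquad \rho=(L+1)L\tau,\qquad w=\frac{2\rho nm^q}\eta,\qquad \alpha=\frac\eta{10\rho\tau},$$
$$N_0=\Big\lceil\max\Big\{\frac{3nL\rho}\eta,\ \frac{4n^2w^2}{\alpha^2}\ln\frac{nm^n2^J}\alpha\Big\}\Big\rceil,\qquad T_0=\lceil c/\alpha^2\rceil .$$
The integers $N_0,T_0,\tau$ are polynomial in $n,m^{k+q},1/\delta$, and $T\ge\tau$.

Let $p_u$ be the empirical distribution of $Z_u$. We use the kernels of Lemma 3 with this $w$, and measure their movement in one epoch by
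$$d_u=\max_{b,z}\big\|K_b^{p_{u+1}}(z,\cdot)-K_b^{p_u}(z,\cdot)\big\| .$$

**Step 1. One epoch produces nearly independent rows.** In this step we condition on $Z_u$.

- *The table $Y_u$ is uniform among the tables that have the same multiset of parts as $Z_u$ in every bag.*

  Pf. All consistent assignments of the labeled parts to rows are equally likely. Each such table arises from the same number of assignments, namely the product of the factorials of the multiplicities of the parts.

- *Any $r$ distinct rows of $Y_u$ have a joint law within $n\binom r2/N$ of $\bar p_u^{\otimes r}$.*

  Pf. Describe a row by recording, for each bag, the index of the row of $Z_u$ that supplies its part. A draw from $\bar p_u$ chooses each index uniformly among those that agree with the preceding bag. Each index is then marginally uniform on $\{1,\dots,N\}$. So among $r$ independent draws, some two share an index in some bag with probability at most $n\binom r2/N$. Every array of indices without such a repetition is at least as likely under reassembly, which samples without replacement.

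- *If $r\le L$ rows are drawn independently and uniformly from $Z_{u+1}$, their joint law is within $3nL^2/N$ of $(Q\bar p_u)^{\otimes r}$.*

  Pf. Except with probability at most $L^2/N$, they come from distinct pairs. Apply the preceding statement to the $2r$ rows of those pairs.

**Step 2. The kernels move slowly on average.** We show that
$$\frac1{2T}\sum_{u<2T}\mathbb E\,d_u\le5\alpha. \tag{4}$$
Let $h_u=H(Z_{u+1})-H(Z_u)$, where these are entropies of entire random tables. Let $\mathbf j$ be the vector of indices used in the exchange step of epoch $u$. It is independent of $Y_u$. For fixed $\mathbf j$, the $N/2$ exchanges are commuting involutions on tables. They partition the tables into orbits, and $Z_{u+1}$ is uniform on the orbit of $Y_u$.

Let $\pi$ be the law of $Y_u$, and let $\pi^{\mathbf j}$ be the law of $Z_{u+1}$ given $\mathbf j$.

- *We have $h_u\ge0$ and $\mathbb E\|\pi-\pi^{\mathbf j}\|\le\sqrt{h_u/2}$.*

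  Pf. Since $\pi^{\mathbf j}$ averages $\pi$ over orbits, $H(\pi^{\mathbf j})=H(\pi)+\mathrm{KL}(\pi\,\|\,\pi^{\mathbf j})$. By Step 1, reassembly is also an averaging over classes, so $H(\pi)\ge H(Z_u)$. Finally, $H(Z_{u+1})\ge\mathbb EH(\pi^{\mathbf j})$. Apply the inequalities of Pinsker and Jensen.

Call a table with empirical distribution $p$ *typical* for $\mathbf j$ if, for all $b$ and $z$, the distribution $K_b^p(z,\cdot)$ is within $\alpha$ of its average over the table's orbit.

- *At most an $\alpha$ fraction of each orbit is atypical.*

  Pf. A uniform member of the orbit is a function of $N/2$ fair coins. Changing one coin changes at most two rows. By Lemma 3(b), this changes the probability of any event under $K_b^p(z,\cdot)$ by at most $4nw/N$. By McDiarmid's inequality, that probability exceeds its mean by more than $\alpha$ for at most a fraction $\exp(-\alpha^2N/(4n^2w^2))$ of the orbit. By Lemma 3(c), there are at most $nm^n2^J$ choices of $b$, $z$ and the event. The choice of $N_0$ completes the union bound.

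So $Z_{u+1}$ is atypical with probability at most $\alpha$, and $Y_u$ with probability at most $\alpha+\sqrt{h_u/2}$. The tables $Y_u$ and $Z_u$ have the same bag marginals, hence the same kernels. If $Y_u$ and $Z_{u+1}$ are both typical, then $d_u\le2\alpha$. Therefore
$$\mathbb E\,d_u\le4\alpha+\sqrt{h_u/2}.$$
The $h_u$ sum to at most $Nn\ln m\le\alpha^2T$, and (4) follows by Cauchy–Schwarz.

**Step 3. Rows stay nearly independent for $\tau$ epochs.** Fix $t$ and condition on $Z_t$. Write $\mathbb E_t$ for the conditional expectation. For $u\ge t$, put
$$\nu_u=\mathbb E_t\,p_u,\qquad \Pi_u=\mathbb E_t[\bar p_u\otimes\bar p_u].$$
Also put
$$D=\mathbb E_t[d_t+\dots+d_{t+\tau-1}],\qquad e=\frac{3nL^2}N+\frac{2Lnm^q}w+LD,\qquad \xi=3\eta+\rho D .$$

Form an array by making, for each bag $b$, exactly $2\ell$ draws from $(p_u)_b$, all independent given $Z_u$. It has at most $L$ entries. Let $\Lambda_u$ be its law given $Z_t$. Let $\mathbf K$ be the kernel on arrays that applies $K_b^{p_t}$ independently to every entry of every bag $b$. Given $Z_t$, this kernel is not random.

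- *For $t\le u<t+\tau$, we have $\|\Lambda_{u+1}-\Lambda_u\mathbf K\|\le e$.*

  Pf. Condition further on $Z_t,\dots,Z_u$. By Step 1, the array at time $u+1$ is within $3nL^2/N$ of an array with independent entries of laws $(Q\bar p_u)_b$. By Lemma 3(a) and the triangle inequality,
  $$\big\|(Q\bar p_u)_b-(p_u)_bK_b^{p_t}\big\|\le 2nm^q/w+d_t+\dots+d_{u-1}.$$
  Replacing the laws of all entries costs at most $L$ times this bound. An array with independent entries of laws $(p_u)_bK_b^{p_t}$ is exactly what $\mathbf K$ produces from the array at time $u$. Now average over $Z_{t+1},\dots,Z_u$.

- *For these $u$, the law $\Lambda_u$ is within $(L+1)\tau e$ of the law $\Lambda'_u$ with independent entries of laws $(\nu_u)_b$.*

  Pf. Kernels do not increase distance, so $\Lambda_u$ is within $\tau e$ of $\Lambda_t\mathbf K^{u-t}$. The latter is a product distribution, because $\Lambda_t$ is one. Each of its factors is within $\tau e$ of the corresponding marginal of $\Lambda_u$, which is $(\nu_u)_b$. There are at most $L$ factors.

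- *For these $u$, we have $\|\Pi_u-\bar\nu_u\otimes\bar\nu_u\|\le\xi$.*

  Pf. Split the array into two halves, each with $\ell$ entries per bag. In each half, extend the first root entry as in Appendix 7.3, using the other bags' entries as the lists. Under $\Lambda_u$ the result is within $2nm^q/\ell$ of $\Pi_u$. Under $\Lambda'_u$ it is within $2nm^q/\ell$ of $\bar\nu_u\otimes\bar\nu_u$. The distance is therefore at most
  $$\frac{4nm^q}\ell+(L+1)\tau e=\eta+\frac{3nL\rho}N+\frac{2\rho nm^q}w+\rho D\le\xi .$$

**Step 4. Entropy forces conditional independence.** Keep $t$ and $Z_t$ fixed, and let $t\le u<t+\tau$. Let $\gamma_u$ be the maximum of $\|\bar\nu_u-(\bar\nu_u)^\sigma\|$ over separations $\sigma$ of order at most $k$.

- *We have $\displaystyle\frac1\tau\sum_{u=t}^{t+\tau-1}\gamma_u^4\le4n^2m^{2k}c\,\big(\eta+\sqrt{2\xi}\big)$.*

  Pf. By Step 1, each pair of rows of $Y_u$ has law within $n/N\le\xi$ of $\Pi_u$. By Step 3, it follows that $\|\nu_{u+1}-Q\bar\nu_u\|\le2\xi$. Then (1) and Lemma 2 give
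  $$H(\bar\nu_{u+1})\ge H(\nu_{u+1})\ge H(\bar\nu_u)+\frac{\gamma_u^4}{4n^2m^{2k}}-c\sqrt{2\xi}.$$
  Sum over $u$. All these entropies lie in $[0,c]$.

- *We have $I_k(P_{t,u-t})\le4c\sqrt{\xi+\gamma_u}$.*

  Pf. By Step 1 with $r=1$, the distribution $P_{t,u-t}$ equals $\mathbb E_t\bar p_u$, which is a marginal of $\Pi_u$. So it is within $\xi+\gamma_u$ of $(\bar\nu_u)^\sigma$ for each $\sigma$ of order at most $k$. Under $(\bar\nu_u)^\sigma$ the conditional mutual information across $\sigma$ is zero. Apply (1).

Finally, average over $t$, $Z_t$ and $s$. By (4),
$$\mathbb ED\le\frac\tau T\sum_{u<2T}\mathbb E\,d_u\le10\tau\alpha=\eta/\rho ,$$
so $\mathbb E\xi\le4\eta$. By Jensen's inequality, $\mathbb E\gamma_{t+s}^4\le16n^2m^{2k}c\sqrt\eta$. Hence
$$\mathbb E[\xi+\gamma_{t+s}]\le6(n^2m^{2k}c)^{1/4}\eta^{1/8}.$$
Jensen's inequality and (3) now give $\mathbb E\,I_k(P_{t,s})\le\delta^2$. The theorem follows from Markov's inequality. ∎

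### 7.5 Proofs of Propositions 1 and 2

**Proposition 1.** The idea that repeating a game exhausts the information in a short mixture appears in Foster et al. [2023]. By Rubinstein [2018], for some constant $\epsilon_0>0$ it is PPAD-hard to find an $\epsilon_0$-Nash equilibrium in the stated class of games. Choose $\epsilon,\delta$ with $\epsilon+2\sqrt\delta\le\epsilon_0$.

Given a game of description length $r$, run the supposed algorithm on $r$ disjoint copies of it. Let $\Theta$ be the index of the mixture component, so that $H(\Theta)=O(\log r)$. Let $X_j$ be the play in copy $j$. Then
$$I(\Theta;X_j)\le I(X_{<j};X_j)+I(\Theta;X_j\mid X_{<j})\le\delta+I(\Theta;X_j\mid X_{<j}).$$
The last terms sum over $j$ to at most $H(\Theta)$. So for large $r$, some $j$ has $I(\Theta;X_j)\le2\delta$.

By Pinsker's inequality, some mixture component, restricted to copy $j$, is within $\sqrt\delta$ of the law of $X_j$. Under that law, no player gains more than $\epsilon$ by always playing one of its two actions. The component is therefore an $(\epsilon+2\sqrt\delta)$-Nash equilibrium. We find it by testing all copies and components. ∎

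**Proposition 2.** We use a cubic identity of the kind that distinguishes factorization from conditional independence [Geiger et al., 2006]. We reduce from 3-coloring connected graphs of maximum degree four, which is NP-hard.

Create a point $(v,a)$ for each vertex $v$ and color $a\in\mathbb Z_3$, and a point $(e,a)$ for each edge $e$ and color $a$. Form the triples $\{(v,0),(v,1),(v,2)\}$, and the triples $\{(u,a),(v,a),(e,a)\}$ for $e=uv$. Proper colorings correspond to $0/1$ vectors $y$ on the points that have exactly one $1$ in every triple. The vectors of the three cyclic shifts of a coloring sum to the all-ones vector.

The game has a player $(p,i)$ for each point $p$ and each $i\in\mathbb Z_3$. For each triple $\{p_1,p_2,p_3\}$ and each ordering $(i_1,i_2,i_3)$ of $\mathbb Z_3$, it also has a *checker* adjacent to the three players $(p_l,i_l)$. All payoffs are zero, so every distribution is a CE. Let $x^i$ be the joint action in which exactly the players $(\cdot,i)$ play $1$. Let $P_0$ be uniform on $x^0,x^1,x^2$, and let $P$ be equivalent to $P_0$.

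- *Every $x$ in the support of $P$, other than $x^0,x^1,x^2$, encodes a proper coloring.*

  Pf. Each checker plays $0$ and has exactly one neighbor playing $1$. Subtracting two such equations shows that $x_{(p,i)}-x_{(p,i')}$ is the same for all $p$ in a triple. By connectivity it is the same for all $p$. If it equals $1$ for some $i,i'$, then $x=x^i$. Otherwise $x_{(p,i)}=y_p$ for a coloring vector $y$.

- *If the graph is 3-colorable and $P$ is within $1/10$ of a local Markov network $P^*$, then $P$ gives the colorings probability at least $1/10$.*

  Pf. Suppose not. Each player $(p,i)$ plays $1$ with probability $1/3$, so $P(x^i)>1/3-1/10$ and $P^*(x^i)>1/8$. On every neighborhood, the three shifts of a coloring show the same multiset of patterns as $x^0,x^1,x^2$. The product of their probabilities under $P^*$ is therefore $P^*(x^0)P^*(x^1)P^*(x^2)>8^{-3}$. Their sum exceeds $3/8$ by the inequality of arithmetic and geometric means. But $P^*$ gives the colorings probability less than $1/5$, a contradiction.

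So sampling from $P$ finds a coloring with constant probability whenever one exists. ∎
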